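# Rates of Strong Completeness for Gaussian AMP Chain Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levitz, Perlman and Madigan proved that almost every distribution in a Gaussian AMP chain graph model is Markov perfect. We determine the rate in this theorem. Fix a chain graph with at least one edge, and a compact parameter set whose interior contains a point of complete independence. Let $\nu(\lambda)$ be the volume of the parameters at which some p-connected pair has partial correlation at most $\lambda$ in absolute value. As $\lambda\to0$, only two exponents occur. If some pair is p-connected, given some set, but all its open walks traverse one fixed arrow twice, then $\nu(\lambda)$ has exact order $\lambda^{1/2}(\log 1/\lambda)^{m-1}$, where $m$ is read from the graph. Otherwise $\nu(\lambda)$ has order $\lambda$, up to a power of the logarithm. For acyclic directed graphs the two cases can be distinguished in polynomial time. No such dichotomy holds for a single partial correlation, whose exponent can be $k/(k+1)$ for every $k\ge1$.

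*Key words and phrases.* Chain graph, AMP model, p-separation, strong completeness, strong faithfulness, partial correlation, real log canonical threshold.

## 1. Introduction.

Inferring a graph from conditional independences (CI) presupposes that a typical member of its Markov model has no accidental CIs. For acyclic directed graphs (ADG), Spirtes, Glymour and Scheines (1993) and Meek (1995) showed that the exceptional Gaussian and discrete distributions form null sets. Chain graphs (CG) generalize both ADGs and undirected graphs (UG). For CGs under the Markov property of Andersson, Madigan and Perlman [AMP] (2001), Levitz, Perlman and Madigan [LPM] (2001) introduced p-separation and proved *strong completeness*. By their Theorem 6.1, almost every Gaussian distribution in the model is *Markov perfect*: its CIs are exactly the p-separations.

A finite sample cannot distinguish a zero partial correlation from a very small one. Zhang and Spirtes (2003) therefore required the nonzero partial correlations to exceed a threshold $\lambda$ in absolute value. A null-set theorem implies that the volume $\nu(\lambda)$ of the excluded parameters tends to zero, but gives no rate. The same is true of the topological results of Boeken, Forré and Mooij (2024).

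For ADGs, Uhler, Raskutti, Bühlmann and Yu (2013) bounded $\nu(\lambda)$ above by a power of $\lambda$ with an undetermined exponent, and gave lower bounds for several families. Lin, Uhler, Sturmfels and Bühlmann (2014) showed that $\nu(\lambda)$ has order $\lambda^{\ell}(\log1/\lambda)^{m-1}$, where $(\ell,m)$ is a real log canonical threshold. They computed this pair for trees without colliders, for complete ADGs on at most six vertices, and in further examples. Draisma (2019) settled all complete ADGs. To our knowledge the exponent $\ell$ has not been determined for general ADGs, or for CGs.

In this paper we determine $\ell$ for every Gaussian AMP model whose graph has an edge. Volume is measured in a compact parameter set whose interior contains a point of complete independence. Call a p-connected triple $(a,b,S)$ *pinched* if some arrow is traversed at least twice by every $S$-open walk from $a$ to $b$. Theorem 6.1 states that
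$$
\ell=\tfrac12\ \text{ if the graph has a pinched triple},\qquad \ell=1\ \text{ otherwise}.
$$
It also gives $m$ graphically whenever $\ell=1/2$, and for every UG. For the remaining graphs we only bound $m$. The graph is fixed throughout, and constants may depend on it.

Section 2 reviews the model, and Section 3 introduces the graphical notions. Theorem 4.1 is the reason for the dichotomy: if no triple is pinched, then every p-connection is realized by an open walk that never doubles back. Theorem 5.1 converts graphical information into volume estimates for one partial correlation. These results are combined in Section 6, where an example shows that single partial correlations have infinitely many possible exponents. Section 7 gives a polynomial-time test for ADGs. We do not know such a test for general CGs.

## 2. Gaussian AMP models and p-separation.

Let $G=(V,E)$ be a CG, that is, a simple graph with arrows and lines and no semi-directed cycle. Its *chain components* are the connected components left when the arrows are deleted. The Gaussian AMP model consists of the laws of
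$$
X=\beta X+\epsilon,\qquad \epsilon\sim N(0,\Psi^{-1}).
$$
Here $\beta_{vp}=0$ unless $p\to v$. The matrix $\Psi$ is positive definite, and for $u\ne v$ we have $\Psi_{uv}=0$ unless $u-v$. The free entries $\theta=(\beta,\Psi)$ are the inverse $G$-parameters of [LPM] (2001, Section 6). They range over an open set $\Theta$. The concentration matrix of $X$ is $K=(I-\beta)^T\Psi(I-\beta)$.

The parameters other than the $\Psi_{vv}$ are *edge parameters*. A *null point* is a point of $\Theta$ at which they all vanish, so that the $X_v$ are independent.

An edge has a *mark* at each endpoint: $\mathsf h$ for the head of an arrow, $\mathsf t$ for its tail, and $\mathsf l$ for a line. A *walk* may repeat vertices, while a *trail* may not. Each occurrence of a vertex on a walk is a *passage*, described by the marks of the entering and leaving edges. The missing mark at either end of the walk is taken to be $\mathsf t$. The passages $\mathsf{hh},\mathsf{hl},\mathsf{lh}$ are *head-no-tail*. Let $\mathrm{An}(S)$ consist of $S$ and all vertices with a directed path into $S$.

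**DEFINITION 2.1.** A *triple* $(a,b,S)$ consists of $S\subseteq V$ and distinct $a,b\notin S$. A walk from $a$ to $b$ is *$S$-active* if

- each head-no-tail passage is at a vertex of $\mathrm{An}(S)$, and
- each other passage at a vertex $v\in S$ is of type $\mathsf{ll}$, and $v$ then has a parent outside $S$.

The triple is *p-connected* if there is an $S$-active trail from $a$ to $b$.

Write $\rho_{ab\cdot S}$ for the partial correlation. We use the following result, contained in Corollary 4.1 and Theorem 5.1 of [LPM] (2001).

**THEOREM 2.1.** *The function $\rho_{ab\cdot S}$ vanishes identically on $\Theta$ if and only if $(a,b,S)$ is not p-connected.*

By normality, a distribution in the model is Markov perfect exactly when $\rho_{ab\cdot S}\neq0$ for every p-connected triple. From now on, **$\Omega\subset\Theta$ is compact and its interior contains a null point**. Define
$$
\nu_{ab\cdot S}(\lambda)=\mathrm{vol}\{\theta\in\Omega:|\rho_{ab\cdot S}|\le\lambda\},\qquad
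\nu(\lambda)=\mathrm{vol}\{\theta\in\Omega:\min|\rho_{ab\cdot S}|\le\lambda\},
$$
where the minimum is over p-connected triples. Put $\Lambda=\log(1/\lambda)$. The symbols $O$ and $\asymp$ refer to $\lambda\to0$, with $G$ and $\Omega$ fixed.

Given a triple, let $R=V\setminus S$, and let $M$ consist of the columns of $I-\beta$ indexed by $R$. Set
$$
N=\begin{pmatrix}\Psi&I&0\\ I&0&M\\0&M^T&0\end{pmatrix}.\tag{2.1}
$$
Denote the indices of the three blocks by $v_1$ and $v_2$ for $v\in V$, and $v_3$ for $v\in R$. The submatrix on the first two blocks has determinant $\pm1$, and its Schur complement is $M^T\Psi M=K_{RR}$.

Let $F$ be the minor of $N$ obtained by deleting row $a_3$ and column $b_3$. Then
$$
\mathrm{Cov}(X_a,X_b\mid X_S)=\pm F/\det K_{RR},\qquad c|F|\le|\rho_{ab\cdot S}|\le C|F|\ \text{ on }\Omega,\tag{2.2}
$$
with $c,C>0$. By (2.1), the polynomial $F$ has degree at most two in each edge parameter and at most one in each $\Psi_{vv}$.

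## 3. Routes, pinched triples and necks.

A walk is *$S$-open* if its passages at vertices of $S$ are exactly its head-no-tail passages. The next fact is stated in Remark 3.1 of [LPM] (2001), where it is credited to Eichler. We include a proof.

**LEMMA 3.1.** *A triple $(a,b,S)$ is p-connected if and only if there is an $S$-open walk from $a$ to $b$.*

PROOF. Start with an active trail. At each head-no-tail vertex outside $S$, insert a shortest directed path to $S$ followed by its reverse. At each $\mathsf{ll}$ passage through $v\in S$, insert $v\leftarrow d\to v$ with $d\notin S$. The result is open.

Conversely, an open walk is active, so take a shortest active walk. Suppose that $v$ has passages $m_1m_2$ and, later, $m_3m_4$. Deleting the part between them creates the passage $m_1m_4$. We show that the walk remains active, which is a contradiction.

If $v\in S$, none of the marks is $\mathsf t$, so only $m_1m_4=\mathsf{ll}$ needs attention. Then $m_1m_2$ is $\mathsf{ll}$ or $\mathsf{lh}$, and either way $v$ has a parent outside $S$. If $v\notin S$ and the new passage is head-no-tail, assume by symmetry that $m_1=\mathsf h$. From the first occurrence of $v$, the walk follows zero or more arrows forward to a head-no-tail passage, since $G$ has no directed cycle. Hence $v\in\mathrm{An}(S)$. $\square$

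As is usual in reachability algorithms (cf. Geiger, Verma and Pearl (1990)), we encode open walks in a digraph. Its nodes are called *states*, and its arcs are written $\Rightarrow$. For fixed $S$ it is defined as follows.

- A vertex $v\notin S$ has three states, with *internal* arcs $v^\uparrow\Rightarrow v^\circ\Rightarrow v^\downarrow$. Put $\mathrm{in}(v)=\mathrm{out}(v)=v^\circ$.
- A vertex $v\in S$ has two states, with internal arc $v^\downarrow\Rightarrow v^\uparrow$. Put $\mathrm{out}(v)=v^\downarrow$ and $\mathrm{in}(v)=v^\uparrow$.
- An arrow $p\to v$ with $p\notin S$ gives the arcs $p^\downarrow\Rightarrow v^\downarrow$ and $v^\uparrow\Rightarrow p^\uparrow$.
- A line $u-v$ gives the arcs $\mathrm{out}(u)\Rightarrow\mathrm{in}(v)$ and $\mathrm{out}(v)\Rightarrow\mathrm{in}(u)$.

A directed walk in this digraph is a *route*. It is *simple* if it repeats no state. The *routes of the triple* $(a,b,S)$ are those from $a^\uparrow$ to $b^\downarrow$. Inspection of the possible passages shows that they correspond exactly to the $S$-open walks from $a$ to $b$.

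The *mirror* $x\mapsto\bar x$ exchanges $v^\uparrow$ with $v^\downarrow$ and fixes $v^\circ$. If $x\Rightarrow y$ is an arc, so is $\bar y\Rightarrow\bar x$. Thus each route $P$ has a mirror route $\bar P$, traversed in the opposite order.

**DEFINITION 3.1.** A p-connected triple is *pinched* if there is an arrow that all its routes traverse at least twice. A vertex $q$ is a *neck* of a p-connected triple if, for some $p\neq q$, one of the sequences
$$
(p^\downarrow,q^\downarrow,q^\uparrow,p^\uparrow),\qquad (q^\uparrow,p^\uparrow,p^\downarrow,q^\downarrow)\tag{3.1}
$$
is a subsequence, not necessarily consecutive, of every route of the triple.

**EXAMPLE 3.1.** Let $G$ consist either of $a\to p\leftarrow b$ and $p\to q$, or of $a-q-b$ and $p\to q$. In both cases $(a,b,\{q\})$ is pinched, with neck $q$. The two graphs illustrate the two sequences in (3.1).

**DEFINITION 3.2.** A *reversal* in a route is an occurrence of $v^\downarrow$ before $v^\uparrow$ with $v\notin S$, or of $v^\uparrow$ before $v^\downarrow$ with $v\in S$. A route without reversals is *regular*.

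The term is adapted from the regular paths of Goldberg and Karzanov (1996). The mirror of a regular route is regular.

**LEMMA 3.2.** *Among the regular routes of a triple, take one that traverses the fewest edges of $G$. It has at most one passage at each vertex, except that a vertex outside $S$ may have two, one of type $\mathsf{ll}$ and one of type $\mathsf{ht}$ or $\mathsf{th}$.*

PROOF. Consider two passages at $v$. Suppose that a state of the earlier one leads by zero or more internal arcs to a state of the later one. This gives a shortcut, which preserves regularity because the only state it can add is $v^\circ$. Excluding shortcuts and reversals leaves only $v\notin S$, with passages $\{v^\downarrow\}$ then $\{v^\circ\}$, or $\{v^\circ\}$ then $\{v^\uparrow\}$. Three passages would produce a reversal. $\square$

**LEMMA 3.3.** *Suppose that $(a,b,S)$ has no route. Let $\mathcal A$ and $\mathcal B$ be the sets of states reachable from $a^\uparrow$ and $b^\uparrow$, and put $Z=\{v:v^\downarrow\in\mathcal A\cap\mathcal B\}$. Then:*

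(a) *no $x\in\mathcal A$ has $\bar x\in\mathcal B$;*

(b) *if $v\in Z$, then $v\notin S$ and $v^\uparrow\notin\mathcal A\cup\mathcal B$;*

(c) *each state in $\mathcal A\cap\mathcal B$ with an outgoing arc is $v^\downarrow$ for some $v\in Z$.*

PROOF. If (a) failed, a route from $a^\uparrow$ to $x$ followed by the mirror of a route from $b^\uparrow$ to $\bar x$ would be a route of the triple. Part (b) follows from (a). Also by (a), $\mathcal A\cap\mathcal B$ contains no $v^\circ$, and hence no $v^\uparrow$ with $v\notin S$. Every successor of a state $v^\uparrow$ with $v\in S$ is of the latter form. This gives (c). $\square$

## 4. Regular routes in graphs without pinched triples.

Say that a CG has *property* (R) if each of its p-connected triples has a regular route. In any CG, the internal arcs also give a regular route from $a^\uparrow$ to $a^\downarrow$ for $a\notin S$.

**THEOREM 4.1.** *A chain graph with no pinched triple has property* (R).

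Two lemmas are needed. In both, $\tau$ is a chain component without children, $U=V\setminus\tau$, and $G'$ is obtained from $G$ by deleting the lines in $\tau$. The first lemma uses Menger's theorem, which plays a related role in the trek separation theorem of Sullivant, Talaska and Draisma (2010).

**LEMMA 4.1.** *If $G$ has no pinched triple and the induced subgraph $G_U$ has property* (R)*, then $G'$ has property* (R).

PROOF. We add the vertices of $\tau$ one at a time. Let $H$ be an induced subgraph of $G'$ that contains $U$ and has property (R). Let $z\in\tau$ lie outside $H$, and consider a p-connected triple $(a,b,S)$ of the induced subgraph $H+z$. Every edge at $z$ has a head there.

If $z\notin S$, then $z$ is not interior to any open walk. So either the triple is p-connected in $H$, or $z$ is an endpoint, say $z=b$. In the latter case some route ends with $p^\downarrow\Rightarrow z^\downarrow$, and we replace its part up to $p^\downarrow$ by a regular route in $H$.

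Now let $z\in S$ and $S_0=S\setminus\{z\}$. We may assume that $(a,b,S_0)$ has no route in $H$, since otherwise a regular one serves. Define $\mathcal A,\mathcal B,Z$ as in Lemma 3.3, for this triple in $H$.

**CLAIM 4.1.** *There are distinct parents $p,p'\notin S_0$ of $z$ with $p^\downarrow\in\mathcal A$ and $p'^\downarrow\in\mathcal B$.*

Every route of $(a,b,S)$ visits $z$, so parents of both kinds exist. If the claim fails, then exactly one parent $p\notin S_0$ has $p^\downarrow\in\mathcal A\cup\mathcal B$, and $p\in Z$.

Take a route in $H$ from $a^\uparrow$ to $p^\downarrow$. Let $a'$ be the first vertex after its last visit to $\tau$, with $a'=a$ if there is no such visit. Then $a'\in U\setminus S_0$ and $a'^\uparrow\in\mathcal A$. Define $b'$ similarly. In $G_U$, given $S_0\cap U$, both $a'$ and $b'$ have open walks to $p$. By Lemma 3.3(a), they are distinct and have no open walk to each other.

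The triple $(a',b',(S_0\cap U)\cup\{z\})$ is p-connected in $G$, through $p\to z\leftarrow p$. Each of its open walks must enter $\tau$. It can enter only at $z$, because the other vertices of $\tau$ are unconditioned and have no children. The first entry is from a parent of $z$ reached from $a'$ within $U$, and this parent must be $p$. By symmetry, the last exit is from $z$ to $p$. So the triple is pinched, a contradiction. This proves Claim 4.1.

**CLAIM 4.2.** *In $H$, given $S_0$, there are regular routes $P$ from $a^\uparrow$ and $Q$ from $b^\uparrow$ that share no state and end at $p^\downarrow,p'^\downarrow$ in some order.*

Property (R) gives regular routes from $a^\uparrow$ to $p^\downarrow$ and from $b^\uparrow$ to $p'^\downarrow$. If $p\notin Z$, the first avoids $\mathcal B$. If $p'\notin Z$, the second avoids $\mathcal A$. Either case proves the claim, so assume that $p,p'\in Z$.

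Form a digraph $J$ on $Z$ and two new nodes $a_*,b_*$. It contains the arrows of $H$ within $Z$. It contains $a_*\to v$ whenever some regular route from $a^\uparrow$ to $v^\downarrow$ has only its last state in $\mathcal B$. The arrows $b_*\to v$ are defined symmetrically.

We show that each $q\in Z$ is reached in $J$ by paths from $a_*$ and $b_*$ that meet only at $q$. By Lemma 3.3(b), $q\notin S_0\cup\{a,b\}$. Stop open walks from $a$ and from $b$ at their first arrivals at $q$. Neither arrives with mark $\mathsf t$, by Lemma 3.3(b). They do not both arrive with mark $\mathsf l$, by Lemma 3.3(a). Joining them shows that $(a,b,S_0\cup\{q\})$ is p-connected in $H$.

By property (R) and Lemma 3.2, this triple has a regular route with at most one passage at $q$. There is exactly one, since $(a,b,S_0)$ has no route. Split the route there and mirror the second half. Given $S_0$, the halves become regular routes from $a^\uparrow$ and $b^\uparrow$ to $q^\downarrow$, ending through $q^\circ$ if the last edge is a line. They share no state $v^\downarrow$ with $v\in Z\setminus\{q\}$, since that would have been a reversal. By Lemma 3.3(c), once either half enters $\mathcal A\cap\mathcal B$ it follows arrows within $Z$. The halves therefore give the required paths in $J$.

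No single node meets all paths in $J$ from $\{a_*,b_*\}$ to $\{p,p'\}$. Indeed, choose $q\in\{p,p'\}$ different from that node; one of the two paths to $q$ avoids it. Menger's theorem now gives two disjoint paths between these sets.

Replace the first arrow of each path by the route that defines it, obtaining $P$ and $Q$. Appending states $v^\downarrow$ with $v\notin S_0$ creates no reversal, so both routes are regular. Their parts in $\mathcal A\cap\mathcal B$ are disjoint. Their remaining parts lie in $\mathcal A\setminus\mathcal B$ and $\mathcal B\setminus\mathcal A$, respectively. This proves Claim 4.2.

Finally, $P,z^\downarrow,z^\uparrow,\bar Q$ is a route of $(a,b,S)$. A reversal in it would require a state common to $P$ and $Q$, so it is regular. $\square$

**LEMMA 4.2.** *If $G$ has no pinched triple and $G'$ has property* (R)*, then $G$ has property* (R).

PROOF. Let $(a,b,S)$ be p-connected. A *run* of an open walk is a maximal subwalk of positive length made of lines in $\tau$. Its interior vertices are outside $S$. Since $\tau$ has no children, each end of a run is in $S$ or is an end of the walk.

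The pieces before, between and after the runs are called *links*. They are walks in $G'$. A link between two runs is *closed* if its two ends coincide. Choose an open walk with the fewest runs and, subject to that, the fewest closed links.

*There is no closed link.* Suppose that a closed link at $w\in S$ lies between a run from $u$ to $w$ and a run from $w$ to $v$. Its second vertex is a parent $d\notin S$ of $w$. The vertices $u,v,w$ are distinct, since a coincidence would allow a run to be removed by using an $\mathsf{hh}$ passage. Minimality also gives
$$
\text{no path of lines from $u$ to $v$ has its interior outside $S$.}\tag{4.1}
$$

Put $S'=(U\setminus\{d\})\cup((S\cap\tau)\setminus\{u,v\})$. The triple $(u,v,S')$ has the open walk $u-\cdots-w\leftarrow d\to w-\cdots-v$. It is not pinched, so it has an open walk that traverses $d\to w$ at most once. By (4.1) this walk leaves $\tau$, and it can leave or re-enter only through $d$. It therefore begins and ends as
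$$
u-\cdots-w_1\leftarrow d\qquad\text{and}\qquad d\to w_2-\cdots-v,
$$
where $w_1\in S'\cup\{u\}$, $w_2\in S'\cup\{v\}$, and $w_1,w_2$ are not both $w$.

By symmetry let $w_1\neq w$. Shorten the initial part to a path. It avoids $v$ by (4.1), so its interior is outside $S$. In the original walk, replace the run from $u$ to $w$ and the closed link by
$$
u-\cdots-w_1\leftarrow d\to w .
$$
The result is $S$-open. If $w_1=u$ it has fewer runs. Otherwise it has equally many runs and fewer closed links. Both are contradictions.

*Each link can be made regular.* A link of positive length now has distinct ends $w,w'\in(S\cap\tau)\cup\{a,b\}$. Its part from the last visit to $w$ to the next visit to $w'$ is open in $G'$ given $S\setminus\{w,w'\}$. Replace the link by a regular route of $(w,w',S\setminus\{w,w'\})$ in $G'$. An end lying in $S\cap\tau$ carries only heads in $G'$, so it does not occur inside this route. Hence the whole walk is still $S$-open, has the same runs, and has no reversal within a link.

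*No reversal spans a run.* Suppose that $v^\downarrow$ precedes $v^\uparrow$ with $v\notin S$. From $v^\downarrow$ the route follows arrows forward to a first vertex of $S$. Turn there and return to $v^\uparrow$ along the mirror route. Suppose instead that $v^\uparrow$ precedes $v^\downarrow$ with $v\in S$. The state after $v^\uparrow$ is $d^\uparrow$ for a parent $d\notin S$, and we can substitute $v^\uparrow,d^\uparrow,d^\circ,d^\downarrow,v^\downarrow$. Either replacement removes all runs between the two states, so by minimality there are none. The route is therefore regular. $\square$

PROOF OF THEOREM 4.1. Use induction on the number of chain components, starting from the empty graph. A triple contained in $U$ has the same open walks in $G_U$ as in $G$, because an open walk could not continue after entering $\tau$. So $G_U$ has no pinched triple, and it has property (R) by induction. Apply Lemmas 4.1 and 4.2. $\square$

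## 5. Volume estimates for one partial correlation.

**THEOREM 5.1.** *Let $\Omega$ be as in Section 2, and let $(a,b,S)$ be a p-connected triple with exactly $m$ necks.*

(a) *If $m\ge1$, then $\nu_{ab\cdot S}(\lambda)\asymp\lambda^{1/2}\Lambda^{m-1}$.*

(b) *If $m=0$, then $\nu_{ab\cdot S}(\lambda)=O(\lambda^s)$ for some $s>1/2$.*

(c) *If the triple has a regular route, then $\nu_{ab\cdot S}(\lambda)=O(\lambda\Lambda^{3|V|})$.*

By Theorem 2.1, $F\ne0$. Since $F$ has degree at most two in each variable, it factors over $\mathbb R$ as
$$
F=g_1^2\cdots g_r^2\,f,\tag{5.1}
$$
where the $g_i$ are nonconstant, irreducible and multilinear, and $f$ has no repeated factor. The degree bound also forces $g_1,\dots,g_r,f$ to involve pairwise disjoint sets of variables. The $g_i$ involve only edge parameters.

**LEMMA 5.1.** *The number $r$ equals the number of necks, and each $g_i$ vanishes at every null point. If the triple is pinched, then $r\geq1$.*

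PROOF. *An expansion over routes.* Put $x_v=\mathrm{Cov}(X_v,X_a\mid X_S)$, $\varepsilon=(I-\beta)x$ and $y=\Psi\varepsilon$. Then $x_S=0$, and $(Kx)_v=\delta_{va}$ for $v\notin S$. Thus, for $v\notin S$,
$$
y_v=\delta_{va}+\sum_{v\to w}\beta_{wv}y_w,\qquad
\varepsilon_v=\Psi_{vv}^{-1}\Big(y_v-\sum_{u-v}\Psi_{vu}\varepsilon_u\Big),\qquad
x_v=\varepsilon_v+\sum_{p\to v}\beta_{vp}x_p,
$$
while for $v\in S$,
$$
\varepsilon_v=-\sum_{p\to v}\beta_{vp}x_p,\qquad y_v=\Psi_{vv}\varepsilon_v+\sum_{u-v}\Psi_{vu}\varepsilon_u .
$$
Attach $y_v$ to $v^\uparrow$, attach $\varepsilon_v$ to $\mathrm{out}(v)$, and for $v\notin S$ attach $x_v$ to $v^\downarrow$. Each equation then expresses a state in terms of its predecessors. Iteration writes $x_b=\pm F/\det K_{RR}$ as a sum over the routes of the triple. This sum is a formal power series in the edge parameters, with coefficients rational in the $\Psi_{vv}$.

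The monomial of a route records the edges it traverses, with multiplicity. Its sign is given by the parity of the number of lines traversed plus the number of arrivals at $S$. The number of arrivals is half the total degree of $S$ in the multiset of traversed edges. So the monomial determines the sign, and no cancellation occurs: *the monomials of $x_b$ are exactly those of the routes.*

*A grading.* Let $1_v$ denote the unit vectors of $\mathbb Z^V$. Give $\beta_{vp}$ weight $1_v-1_p$, and give $\Psi_{uv}$ weight $-1_u-1_v$, including when $u=v$. Rescaling the variables $X_v$ shows that $F$ is homogeneous for these weights. So are its factors. By acyclicity no nonconstant monomial has weight zero. Hence $g_i$ has no constant term and vanishes at null points.

*From factors to necks.* Choose a monomial order on the edge parameters that refines total degree. The least monomial of $x_b$ belongs to a route $W$ with the fewest edges. This route is simple. It does not traverse a line $u-v$ in both directions, since internal arcs would give a shortcut from $\mathrm{out}(u)$ to $\mathrm{in}(u)$.

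If $\mu$ is the least monomial of $g_i$, then $\mu^2$ divides the monomial of $W$. So $\mu$ consists of arrows. By homogeneity, so do all monomials of $g_i$, and they have the same net inflow at each vertex.

Take a maximal directed path among the arrows of $\mu$, from $p$ to $q$. The net inflow is negative at $p$ and positive at $q$. The monomial of every route is divisible by a product of two monomials of $g_i$. Hence every route makes at least two traversals of arrows of $g_i$ with tail $p$, and at least two of arrows of $g_i$ with head $q$. A simple route must then contain all of $p^\downarrow,p^\uparrow,q^\downarrow,q^\uparrow$.

The simple route $W$ traverses each arrow of the path in both directions. The forward traversals are consecutive, as are the backward ones. So $W$ visits the four states in one of the orders (3.1). States common to all routes occur in the same order on all simple routes, since otherwise two routes could be spliced to avoid one of them. Every route contains a simple route as a subsequence. Thus $q$ is a neck.

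A simple route makes at most two traversals of arrows with head $q$, and the $g_i$ have disjoint variables. So different factors give different necks.

*From necks to factors.* Let $q$ be a neck, with $p$ as in (3.1).

Consider the first order. There is no route from $p^\downarrow$ to $p^\uparrow$ that avoids $q^\downarrow$, since it could be spliced into a simple route of the triple. Hence $p\notin S$, and a route from $p^\downarrow$ meets no vertex of $S$ before it reaches $q^\downarrow$; otherwise it could turn there and retrace its steps.

On any route of the triple, the first $p^\downarrow$ precedes the first $q^\downarrow$, again by splicing. The part between them therefore follows a directed path from $p$ to $q$ with interior outside $S$. By symmetry, the part from the last $q^\uparrow$ to the last $p^\uparrow$ follows such a path backward. These two parts can be replaced independently by any paths of this kind. So $g^2$ divides the series $x_b$, where $g$ is the sum of the monomials of these paths.

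Consider the second order. Then $q\in S$, since otherwise the internal arcs at $q$ would bypass $p$. Any parent $d\notin S$ of $q$ gives the shortcut $q^\uparrow,d^\uparrow,d^\circ,d^\downarrow,q^\downarrow$, so $p$ is the only such parent. Every route then traverses $p\to q$ twice, and $g^2$ divides $x_b$ with $g=\beta_{qp}$.

In both cases $g^2$ divides $F$ as a power series. It also does so as a polynomial. To see this, number the vertices increasingly along arrows, give each arrow the difference of its end numbers as degree, and give each line degree one. Then $g$ is homogeneous, so we can divide the finitely many homogeneous parts of $F$ separately. Gauss's lemma removes denominators in the $\Psi_{vv}$.

Thus $g$ is a constant times a product of some of the $g_i$. Its weight is $1_q-1_p$, where $p$ is a proper ancestor of $q$. These weights, one for each neck, are linearly independent by triangularity. They lie in the span of the weights of $g_1,\dots,g_r$, so there are at most $r$ necks.

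Finally, if every route traverses $p\to q$ twice, then $\beta_{qp}^2$ divides $F$, and $r\ge1$. $\square$

The next lemma is purely analytic. Part (b) is related to a theorem of Bath, Mustaţă and Walther (2024), that irreducible multilinear polynomials define hypersurfaces with rational singularities. We give a direct real-variable proof.

**LEMMA 5.2.** *On any bounded box the following hold.*

(a) *Let $f\neq0$ have degree at most two in each variable and no repeated factor. Then $|f|^{-s}$ is integrable for some $s>1/2$.*

(b) *Let $g$ be nonconstant, irreducible and multilinear. Then $\mathrm{vol}\{|g|\le\eta\}\le C\eta$. If $g$ has a zero in the interior of the box, this volume is at least $c\eta$ for small $\eta$.*

PROOF. (a) Let $f=f_2t^2+f_1t+f_0$ be a polynomial in one variable. Put $\|f\|=\max|f_i|$ and $\Delta=f_1^2-4f_0f_2$, and assume $\Delta\ne0$. For $1/2<s<1$,
$$
\int_{-A}^A|f|^{-s}\,dt\le C_{A,s}\,\|f\|^{s-1}|\Delta|^{1/2-s}.\tag{5.2}
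$$
By scaling, it suffices to prove this when $\|f\|=1$. Remez's inequality bounds the measure of $\{|f|\le\eta\}$ by $C\eta^{1/2}$. For $\eta\le|\Delta|/8$, the identity $(f')^2=\Delta+4f_2f$ gives $(f')^2\ge|\Delta|/2$ on this set. Its measure is then at most $C\eta|\Delta|^{-1/2}$. Integrating these bounds against $s\eta^{-s-1}d\eta$ proves (5.2).

Now use induction on the number of variables, the constant case being trivial. Because $f$ has no repeated factor, its discriminant in each variable that it involves is a nonzero polynomial. Select one such variable $t$, with discriminant $\Delta$. Choose $t_0$ so that neither $f$ nor any of the other discriminants vanishes identically at $t=t_0$. Then $f^*=f|_{t=t_0}$ has no repeated factor, so $|f^*|^{-s_0}$ is integrable for some $s_0>1/2$.

Since $|f^*|\le C\|f\|$, (5.2) bounds the integral over $t$ by
$$
C|f^*|^{-(1-s)}|\Delta|^{-(s-1/2)} .
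$$
Apply Hölder's inequality with exponent $2s_0>1$ on the first factor. That factor is controlled because $1-s<1/2$. The second is controlled for $s$ close to $1/2$, by the classical fact that a sufficiently small negative power of a nonzero polynomial is locally integrable.

(b) Write $g=tg'+g''$, where $g'\ne0$ and neither $g'$ nor $g''$ involves $t$. If $g''=0$, then $g$ is a constant multiple of $t$ and the assertion is clear. Otherwise $g'$ and $g''$ are coprime and multilinear, so (a) applies to $g'g''$. The measure of $\{t\in[-A,A]:|g|\le\eta\}$ is at most
$$
C\eta/\max(|g'|,|g''|)\le C\eta\,|g'g''|^{-1/2}.
$$
Integration gives the upper bound.

A multilinear polynomial is harmonic, so $g$ takes both signs near an interior zero. Join a small ball on which $g<0$, by parallel segments, to a translate on which $g>0$. Each segment contains a zero, and $g$ is Lipschitz. This gives the lower bound. $\square$

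**LEMMA 5.3.** *Let $n_0,\dots,n_L$ be distinct indices of a symmetric matrix, with $L\geq1$. Regard its $(n_{j-1},n_j)$ entries as variables $t_j\in[-A,A]$, and fix the entries at all other pairs of indices. Let $F_0$ be the minor that omits row $n_0$ and column $n_L$. Suppose that the principal minor $F_L$ that omits $n_0,\dots,n_L$ is nonzero. Then, almost everywhere,*
$$
|F_0|=|F_L|\prod_{j=1}^L|t_j+\phi_j(t_{j+1},\dots,t_L)|\tag{5.3}
$$
*for some rational functions $\phi_j$. Any product $\Pi=\prod_j|t_j+\phi_j|$ of this form satisfies, for $0<s<1$ and small $\lambda$,*
$$
\int\Pi^{-s}\,dt\le C(1-s)^{-L},\qquad \mathrm{vol}\{\Pi\le\lambda\}\le C\lambda\Lambda^{L-1},\tag{5.4}
$$
*with $C$ depending only on $A$ and $L$.*

PROOF. Let $F_j$ omit the rows $n_0,\dots,n_j$ and the columns $n_0,\dots,n_{j-1},n_L$. It does not involve $t_1,\dots,t_j$. In $F_{j-1}$ the variable $t_j$ occurs only in row $n_j$ and column $n_{j-1}$, with coefficient $\pm F_j$. Hence each $F_j$ is a nonzero polynomial, and $F_{j-1}/F_j=\pm(t_j+\phi_j)$. This proves (5.3).

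Uniformly in $\phi$, we have $\int_{-A}^A|t+\phi|^{-s}dt\le C/(1-s)$. Integrating over $t_1,\dots,t_L$ in this order gives the first bound in (5.4).

For the second, let $\Pi'$ be the product over $j\ge2$. The measure of $\{t_1:\Pi\le\lambda\}$ is at most $\min(2A,2\lambda/\Pi')\le C(\lambda/\Pi')^s$. Integrate over the other variables and take $s=1-1/\Lambda$. $\square$

PROOF OF THEOREM 5.1. By (2.2) we may replace $\rho_{ab\cdot S}$ by $F$. By Lemma 5.1, $r=m$ in (5.1). Part (b) follows from Lemma 5.2(a) and Markov's inequality.

(a) Let $\theta$ be uniform on a box whose interior contains a null point. Then $g_1,\dots,g_m,f$ are independent. By Lemmas 5.1 and 5.2(b), each $|g_i|$ lies stochastically between two constant multiples of a uniform variable on $[0,1]$. Therefore
$$
\Pr(|g_1\cdots g_m|\le\eta)\asymp\eta(\log1/\eta)^{m-1}\qquad(\eta\to0).
$$
For the lower bound, take a box inside $\Omega$ and use the boundedness of $f$. For the upper bound, take a box containing $\Omega$ and condition on $f$. Since $f$ is bounded, the conditional probability that $|F|\le\lambda$ is at most $C\lambda^{1/2}\Lambda^{m-1}|f|^{-1/2}$. The last factor is integrable by Lemma 5.2(a).

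(c) Take a regular route as in Lemma 3.2. We turn it into a path among the indices of $N$. Assign the marks $\mathsf l,\mathsf h,\mathsf t$ at $v$ to $v_1,v_2,v_3$, respectively. A line $u-v$ then corresponds to the entry $(u_1,v_1)$, and an arrow $p\to v$ to the entry $(p_3,v_2)$. For each passage, move along $v_1,v_2,v_3$ from the index of the entering mark to that of the leaving mark. By Lemma 3.2 no index is repeated. This gives a path from $a_3$ to $b_3$ of length $L<3|V|$.

Let $I_k$ be the set of vertices $v$ for which $v_k$ exists and is not on the path. At a vertex $v\notin S$, the indices used are $\emptyset$, $\{v_3\}$, $\{v_2,v_3\}$, $\{v_1\}$ or all three. At $v\in S$ they are $\emptyset$, $\{v_2\}$ or $\{v_1,v_2\}$. Consequently
$$
I_3\subseteq I_2\subseteq I_1\cup I_3.\tag{5.5}
$$

*The principal submatrix on the unused indices is nonsingular throughout $\Theta$.* Let $(\varepsilon,y,x)$ be in its kernel, extended by zeros. Then
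$$
(\Psi\varepsilon+y)_{I_1}=0,\qquad(\varepsilon+Mx)_{I_2}=0,\qquad(M^Ty)_{I_3}=0 .
$$
So $\varepsilon^T\Psi\varepsilon=-\varepsilon^Ty=y^TMx=0$, which gives $\varepsilon=0$ and $y_{I_1}=0$. The matrix $M_{I_3I_3}$ is unitriangular in a suitable order. The first inclusion in (5.5) now gives $x=0$. By the second, $y$ is supported on $I_3$, and so $y=0$.

Some entries of $N$ along the path are the constant $1$. To make them variable, multiply row and column $v_2$ by $\xi_v$, and row and column $v_3$ by $\zeta_v$, where $\xi,\zeta\in[1,2]^V$. This changes minors by factors bounded away from zero and infinity. The map
$$
(\beta,\Psi,\xi,\zeta)\mapsto\big((-\xi_v\beta_{vp}\zeta_p),\ \Psi,\ (\xi_v),\ (\xi_v\zeta_v)\big)
$$
is injective on $\Omega\times[1,2]^{2|V|}$, with Jacobian bounded away from zero.

In the new coordinates the entries along the path are distinct variables. On the compact image, the complementary principal minor is bounded away from zero. By Lemma 5.3 and Fubini's theorem, the image of $\{\theta\in\Omega:|F|\le\lambda\}\times[1,2]^{2|V|}$ has volume $O(\lambda\Lambda^{L-1})$. This proves (c). $\square$

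## 6. The rate of strong completeness.

Let $m(G)$ be the largest number of necks of a p-connected triple of $G$.

**THEOREM 6.1.** *Let $G$ be a chain graph with at least one edge. Let $\Omega$ be a compact subset of its Gaussian AMP parameter space whose interior contains a null point.*

(a) *If $G$ has a pinched triple, then $m(G)\ge1$ and*
$$
\nu(\lambda)\asymp\lambda^{1/2}(\log1/\lambda)^{m(G)-1}.
$$

(b) *If $G$ has no pinched triple, then for some $c,C>0$ and all small $\lambda$,*
$$
c\lambda\le\nu(\lambda)\le C\lambda(\log1/\lambda)^{3|V|}.
$$

(c) *If $G$ is undirected and its longest chordless path has $L$ edges, then $\nu(\lambda)\asymp\lambda(\log1/\lambda)^{L-1}$.*

PROOF. The volume $\nu$ lies between the maximum and the sum of the finitely many $\nu_{ab\cdot S}$ for p-connected triples. Part (a) thus follows from Lemma 5.1 and Theorem 5.1(a),(b). The upper bound in (b) follows from Theorems 4.1 and 5.1(c).

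For the lower bound in (b), order the chain components so that arrows point forward. If $G$ has an arrow $p\to v$, let $S$ consist of all vertices other than $p$ in the components before that of $v$. Then
$$
\mathrm{Cov}(X_p,X_v\mid X_S)=\beta_{vp}\mathrm{Var}(X_p\mid X_S).
$$
Otherwise take a line $u-v$ and $S=V\setminus\{u,v\}$, so that $\rho_{uv\cdot S}=-\Psi_{uv}/(\Psi_{uu}\Psi_{vv})^{1/2}$. In either case the partial correlation of a p-connected triple is bounded on $\Omega$ by a constant times the absolute value of one edge parameter. A slab through the null point gives $\nu(\lambda)\ge c\lambda$.

(c) Here $K=\Psi$. For a p-connected triple, a shortest path from $a$ to $b$ avoiding $S$ is chordless. Apply Lemma 5.3 to this path and the matrix $\Psi_{RR}$, whose principal minors are bounded away from zero on $\Omega$. This gives the upper bound.

For the lower bound, let $R$ be the vertex set of a longest chordless path, with ends $a,b$. Then $F$ is, up to sign, the product of its $L$ edge parameters. $\square$

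Every compact subset of $\Theta$ lies in some admissible $\Omega$. Letting $\lambda\to0$ therefore recovers the null-set theorem of [LPM] (2001).

**REMARK 6.1.** For ADGs, Uhler *et al.* (2013) and Lin *et al.* (2014) fix the error variances at one and take $\beta\in[-1,1]^E$. Theorems 5.1 and 6.1 hold in that setting too. Rescaling each $X_v$ by $\kappa_v\in[1,2]$ preserves partial correlations. The resulting map $(\beta,\kappa)\mapsto((\kappa_v\beta_{vp}/\kappa_p),(\kappa_v^{-2}))$ is a diffeomorphism onto an admissible $\Omega$, so the corresponding volumes agree up to constant factors.

The dichotomy depends on considering all triples together, as the following example shows.

**EXAMPLE 6.1.** Fix $k\ge1$. Take vertices $u_0,\dots,u_{k+1}$ and, for $1\le i\le k$, vertices $p_i,q_i$. Include the arrows
$$
u_{i-1}\to p_i,\qquad u_{i+1}\to p_i,\qquad p_i\to q_i,\qquad u_i\to q_i,
$$
with coefficients $\alpha_i,\alpha_i',\gamma_i,\delta_i$, respectively. For $a=u_0$, $b=u_{k+1}$ and $S=\{q_1,\dots,q_k\}$, we show that
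$$
\nu_{ab\cdot S}(\lambda)=\lambda^{k/(k+1)+o(1)}.\tag{6.1}
$$

Eliminating the $p_i$ gives
$$
X_{q_i}=\gamma_i\alpha_iX_{u_{i-1}}+\delta_iX_{u_i}+\gamma_i\alpha_i'X_{u_{i+1}}+\epsilon_i'.
$$
The errors $\epsilon'_i$ are independent, with variances $\omega_i$ that depend only on $\gamma$ and $\Psi$. Let $\Gamma$ be the coefficient matrix of this system and $\Psi_0=\mathrm{diag}(\Psi_{u_iu_i})$. Given $X_S$, the $X_{u_i}$ have concentration matrix $K'=\Psi_0+\Gamma^T\mathrm{diag}(\omega)^{-1}\Gamma$.

Now $K'_{ij}=O(\|\gamma\|^{|i-j|})$, so the corner cofactor of $K'$ is $O(\|\gamma\|^{k+1})$. The region $\|\gamma\|\le c\lambda^{1/(k+1)}$ gives $\nu_{ab\cdot S}(\lambda)\ge c'\lambda^{k/(k+1)}$.

For the upper bound, this cofactor is comparable to the minor $F_0$, omitting row $u_0$ and column $u_{k+1}$, of
$$
\begin{pmatrix}\Psi_0&\Gamma^T\\ \Gamma&-\mathrm{diag}(\omega)\end{pmatrix}.
$$
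For each $1\le j\le k$, apply (5.3) to the path
$$
u_0,q_1,u_1,\dots,u_{j-1},q_j,u_{j+1},q_{j+1},\dots,q_k,u_{k+1}.
$$
Only $u_j$ is omitted, so the complementary minor is positive. The entries along the path contain $\gamma_j$ twice and every other $\gamma_i$ once. Extract these factors and apply (5.4) in the variables $\alpha,\alpha',\delta$. For $0<s<1$ this gives
$$
\int|F_0|^{-s}\,d\alpha\,d\alpha'\,d\delta\le C_s\min_j\Big|\gamma_j\prod_i\gamma_i\Big|^{-s}\le C_s\prod_i|\gamma_i|^{-s(k+1)/k}.
$$
The right side is locally integrable when $s<k/(k+1)$. Markov's inequality proves (6.1). $\square$

## 7. A polynomial-time criterion for ADGs.

For nonadjacent vertices $a,b$ of an ADG, let $Z(a,b)$ consist of their common children and all descendants of those children.

**PROPOSITION 7.1.** *An ADG $D$ has a pinched triple if and only if, for some nonadjacent $a,b$, some vertex of $Z(a,b)$ has exactly one parent in $Z(a,b)\cup\{a,b\}$. Hence the exponent in Theorem 6.1 can be found for ADGs in time $O(|V|^2(|V|+|E|))$.*

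PROOF. ("if"). Let $q$ be such a vertex and $p$ that parent. Then $q$ is not a common child, so $p\in Z(a,b)$. Let $S$ consist of $q$ and all vertices outside $Z(a,b)\cup\{a,b\}$. There is an open walk from $a$ to a common child, down through $p$ to $q$, back up the same path, and on to $b$.

Until it enters $Z(a,b)$, an open walk from $a$ can only move to a child of $a$ and return. It enters $Z(a,b)$ along an arrow, and must then follow arrows forward until it meets $S$. This happens at $q$, where the walk traverses $p\to q\leftarrow p$. So $(a,b,S)$ is pinched.

("only if"). Let $(a',b',S)$ be pinched at the arrow $p\to q$. A simple route traverses this arrow once in each direction. The backward traversal cannot come first. If it did, then for $q\notin S$ the internal arcs at $q$ would avoid the arrow, and for $q\in S$ the state $q^\downarrow$ would be repeated.

Delete the arrow. The triple then has no route, so define $\mathcal A,\mathcal B,Z$ as in Lemma 3.3. The route just described shows that $p\in Z$. Also $q^\downarrow\notin\mathcal A\cup\mathcal B$, since otherwise some route in $D$ would use the arrow only once.

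Trace parents within $Z$, starting from $p$, to a vertex $c$ with no parent in $Z$. There are no lines, so Lemma 3.3(b) gives $c^\circ\notin\mathcal A\cup\mathcal B$. Thus $c$ has parents $a,b\notin S$ with $a^\downarrow\in\mathcal A\setminus\mathcal B$ and $b^\downarrow\in\mathcal B\setminus\mathcal A$. These memberships show that $a$ and $b$ are nonadjacent. In $D$ we have $p,q\in Z(a,b)$.

Let $p'$ be a parent of $q$ in $Z(a,b)\cup\{a,b\}$. A directed path to $p'$ cannot use $p\to q$, so $p'\in Z\cup\{a,b\}$. If $p'\ne p$, this would put $q^\downarrow$ in $\mathcal A\cup\mathcal B$. Hence $p$ is the only such parent.

For each pair $a,b$, one graph search finds $Z(a,b)$ and the required parent counts. $\square$

For example, consider an ADG whose skeleton is a tree with at least one edge. Its exponent is $1/2$ if some vertex has at least two parents and a child, and is $1$ otherwise. The complete tripartite ADGs of Lin *et al.* (2014) have exponent $1/2$ when the middle layer is a single vertex, and exponent $1$ otherwise.
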